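# What Diffusion State Distance Measures: A Limit Law on Sparse Random Networks and a Sharp Threshold for Function Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion state distance (DSD) is used to transfer functional annotation across sparse protein interaction networks with hubs, but its behavior on such networks has not been determined. We first show that on every connected network, the DSD between two nodes drawn from the stationary distribution differs from a constant by at most eight relaxation times on average. We then find the asymptotic value of DSD in a configuration model with minimum degree three, a finite $k\log k$ moment of the degrees, and optional complexes of bounded size. Near a typical node, DSD is an explicit multiple of $\log n$ times the total variation distance between harmonic measures, and no distant node is appreciably closer than average. Finally we plant two functions in this model, without complexes and with hubs that carry no information. For degrees with finite variance or a power law, we determine, except at the critical point, when majority voting over a DSD ball keeps a fixed advantage over chance as annotation becomes arbitrarily sparse. For power-law exponents in $(2,3]$, shortest-path voting never does. DSD voting can do so if and only if the exponent exceeds $5/2$.

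## Introduction

A standard way to guess the function of a protein is to let nearby proteins in an interaction network vote [1]. The outcome depends on what "nearby" means. Cao et al. [2] argued that shortest-path distance is a poor choice, because hubs put almost all proteins a few steps apart. They proposed to compare the expected visit counts of two random walks in the $L_1$ norm. The resulting metric, DSD, improved each prediction method they tested.

Later theory does not cover the sparse networks for which DSD was designed. Boehnlein et al. [3] computed it for paths, cycles and hypercubes, and left its observed distributions unexplained. Their random graph estimates require degrees much larger than $\log^4 n$, and in the $L_1$ norm their error term is at least of the order of the main term. Cowen et al. [4] bounded DSD for nearly decomposable chains and developed its $L_2$ variant. The largest value of DSD is a classical parameter of the order of the mixing time [5]. For the related commute distance, von Luxburg et al. [6] proved that on many large graphs it reflects only node degrees.

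We determine what DSD measures in a sparse random network with hubs, and when it transfers function there.

### Motivation

Two beliefs support the use of DSD: that it captures global structure, and that it discounts connections through hubs. Neither can be checked by truncating the random walk. Each of the first $\Theta(\log n)$ steps contributes a constant amount to the $L_1$ norm, so no neighborhood of fixed size accounts for a positive fraction of the distance. In addition, identifying the nearest neighbors of a protein requires a bound against all other proteins at once.

Mixing times of sparse random graphs have been located under light-tail assumptions [7–9], but they do not determine the overlap between two walks. Thresholds for recovering labels are known for broadcast processes on trees and for block models [10,11], and PageRank weights have been studied in dense block models [12]. These results do not treat DSD.

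### Definition of the Distance

Let $G$ be a finite connected graph, possibly with loops and multiple edges. Write $d_x$ for the degrees, $N=\sum_x d_x$, and $\pi(x)=d_x/N$. Let $P$ be the transition matrix, $\tau=1/(1-\lambda_2(P))$ the relaxation time, and $W$ the matrix whose rows all equal $\pi$. Put $\pi(f)=\sum_w\pi(w)f(w)$, $\|f\|=\pi(|f|)$, and
$$g_x(w)=g(x,w)=(I-P+W)^{-1}(x,w)/\pi(w)-1 .$$
The limiting form of DSD, which is the form used in [2], is
$$\mathrm{DSD}(u,v)=\|g_u-g_v\|.$$
The function $g$ is symmetric and $\pi(g_x)=0$. With the Dirichlet form $\mathcal E(f,f')=\pi(f\,(I-P)f')$, we have
$$\mathcal E(g_x,f)=f(x)-\pi(f).\tag{1}$$

### Characteristics of DSD

Theorem 1 bounds the width of the DSD histogram of any network by its relaxation time. Theorem 2 describes the lower tail of that histogram in our random model. After division by its mean, DSD becomes a local quantity: the total variation distance between the directions in which two walks escape.

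Theorem 3 uses this formula to find the threshold for DSD voting when there are no complexes and hubs are uninformative. DSD does discount a path through a hub, except when the hub is the place where the two walks meet. This exception produces the exponent $5/2$.

## Methods

### Network Model and Functional Categories

Fix a law $(q_k)_{k\ge3}$ with $\sum_k q_k k\log k<\infty$, and *specificities* $s_k\in[0,1)$. Each of $n$ proteins $v$ independently receives $k_v\sim q$ half-edges and a uniform function $y_v\in\{+,-\}$. Each half-edge of $v$ is *specific* with probability $s_{k_v}$, and then has sign $y_v$. Otherwise it has an independent uniform sign.

Half-edges of equal sign are matched uniformly at random, after adding one half-edge to protein $n$ for each class of odd size. Loops and multiple edges are kept. When $s\equiv0$, this is the ordinary configuration model up to the parity correction.

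To allow short cycles, fix a finite graph $H$. Divide the proteins in advance into groups of size $|H|$, and wire each group as a copy of $H$. The components of these copies are *complexes*. If $H$ is a single vertex, we say that there are no complexes.

Seen from a random root, the network converges locally to an infinite tree of complexes. Each matching edge leads to a protein with $\xi$ further half-edges, where $\mathbb P(\xi=k-1)\propto kq_k$. We use the standard form of this fact [13]: neighborhoods of fixed radius around finitely many independent roots, with their functions, converge in total variation to independent copies of the limit. We couple the two so that they agree up to a diverging radius with high probability (w.h.p.). Roots may be uniform or drawn from $\pi$. Since the degrees are uniformly integrable, an event that is unlikely for one choice is unlikely for the other.

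In the limit network, let $F(x,y)$ be the probability that a walk from $x$ visits $y$, and let $\Gamma(x,y)$ be its expected number of visits. For a matching edge $xy$ we have $F(x,y)\le1/2$, because the side of $x$ contains a binary tree. Let $\nu_x$ be the *harmonic measure*, the law of the end to which the walk from $x$ escapes. For the limit of a uniformly random edge $xy$, define
$$h=\tfrac12\,\mathbb E\int\log\frac{d\nu_x}{d\nu_y}\,(d\nu_x-d\nu_y).$$
This is Furstenberg's form of the entropy of the walk [14,15]. It is positive, and it is finite because $\nu_x\ge\nu_y/d_x$.

### Cross Validation Task

Each protein is annotated independently with probability $p$. We hide the function of a uniform protein $u$ and predict it by a majority vote among the annotated members of a set of *voters* other than $u$. Ties are broken by a coin. *Accuracy* is the limit, as $n\to\infty$, of the probability of a correct prediction.

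Each method below has one parameter, which may be tuned to $p$. A method *succeeds* if its best accuracy is at least $\frac12+c$ for every $p>0$, with $c>0$ independent of $p$. It *fails* if its best accuracy tends to $\frac12$ as $p\to0$.

### Protein Function Prediction Methods

**DSD voting.** The voters satisfy $\mathrm{DSD}(u,v)<(1-\delta)\bar D$, where $\delta>0$ and $\bar D$ is the mean DSD over all pairs.

**Shortest-path voting.** The voters lie within $r$ steps of $u$.

**Green's function voting.** The voters satisfy $g(u,v)/N>\delta$, where $\delta>0$.

We exclude the countably many $\delta$ at which, in the limit, some vertex lies exactly on the threshold with positive probability.

### Formal Properties of DSD

We begin with arbitrary networks. Let $m_x$ be a median of $g_x$ under $\pi$, and put $T=-\pi(m)$. The first lemma uses a truncation argument familiar from elliptic equations [16].

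**Lemma 1.** For every $x$ and $t>0$,
$$\pi\big((m_x-g_x)^+\big)\le\tau,\qquad \pi(g_x-m_x>t)\le\min(1/2,\,2\tau/t).$$

*Proof.* If $f$ vanishes on a set of measure at least $1/2$, then
$$\pi(f)^2\le\tfrac12\pi(f^2)\le\operatorname{Var}_\pi f\le\tau\mathcal E(f,f).$$
For $f=(m_x-g_x)^+$, equation (1) gives $\mathcal E(f,f)\le-\mathcal E(g_x,f)\le\pi(f)$. This proves the first bound. For $f=\min((g_x-m_x)^+,t)$, it gives $\mathcal E(f,f)\le\mathcal E(g_x,f)\le t$. Hence $\pi(f^2)\le2\tau t$, which proves the second. ∎

**Theorem 1.** In every connected network, if $u,v$ are independent with law $\pi$, then
$$\mathbb E\,|\mathrm{DSD}(u,v)-2T|\le8\tau .$$

*Proof.* Put $A(w)=g(u,w)-m_w$ and $A'(w)=g(v,w)-m_w$, so that $\pi(A)=\pi(A')=T$. Since $|A-A'|=A+A'-2\min(A,A')$,
$$\mathrm{DSD}(u,v)-2T=-2\pi(\min(A,A')).$$
For fixed $w$, the variables $A(w),A'(w)$ are independent, and Lemma 1 applies to them by symmetry of $g$. The negative part of their minimum has mean at most $2\tau$. Its positive part has mean at most $\int_0^\infty\min(1/2,2\tau/t)^2dt=2\tau$. ∎

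Applying (1) to $f=\operatorname{dist}(\cdot,v)$ shows that $\mathrm{DSD}(u,v)\ge\operatorname{dist}(u,v)$. Thus, whenever typical path lengths are much larger than $\tau$, almost all pairs have asymptotically the same DSD. The next theorem identifies the exceptions around a typical protein.

**Theorem 2.** In the random network, with or without complexes, let $u$ be a uniform protein. Then:

(a) $\bar D/\log n\to2/h$ in probability.

(b) For each fixed $r$, uniformly over $v,v'$ within $r$ steps of $u$,
$$\mathrm{DSD}(v,v')=\frac{2\log n}{h}\Big(d_{\rm TV}(\nu_v,\nu_{v'})+o_P(1)\Big).$$

(c) For each $\varepsilon>0$ there is an $r$ such that, with probability at least $1-\varepsilon-o(1)$, every $v$ more than $r$ steps from $u$ has $\mathrm{DSD}(u,v)\ge(1-\varepsilon)\bar D$.

For example, in a $d$-regular network without complexes, the mean DSD is asymptotic to $\frac{2d}{d-2}\log_{d-1}n$. The DSD across a typical edge is asymptotic to $2\log_{d-1}n$.

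The proof takes four lemmas. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2.** W.h.p. the network is connected and $\tau\le C$.

*Proof.* Complexes change degrees by bounded factors. By Cheeger's inequality, it therefore suffices to bound from below the conductance of the graph of matching edges.

Let $n_\pm$ count the half-edges of each sign, and let $n_0=n_++n_-$. W.h.p. $n_\pm\ge n_0/3$, and at least $cn_0$ proteins carry both signs. Consider vertex sets with $t_\pm$ half-edges of each sign, where $0<t=t_++t_-\le n_0/2$. Put $\mathcal H=\sum_\pm n_\pm\mathsf H(t_\pm/n_\pm)$, with $\mathsf H$ the binary entropy. There are at most $e^{\mathcal H/3}$ such sets. This follows by applying subadditivity and concavity of entropy to a uniformly chosen one, since each protein has at least three half-edges.

If at most $\varepsilon t$ edges leave a set, then deleting at most $\varepsilon t$ of its half-edges leaves a collection matched within itself. A given $i$ out of $n'$ half-edges are matched among themselves with probability at most $\binom{n'/2}{i/2}/\binom{n'}i\le\binom{n'}i^{-1/2}$. We also have
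$$\binom{n'}{i}\le\binom{n'}{i-j}\binom{n'}j,\qquad \binom{n'}i\ge \frac{c\,e^{n'\mathsf H(i/n')}}{\sqrt{i+1}}.$$
Summing over the deleted half-edges bounds the expected number of offending sets by
$$C\sqrt t\,\exp\Big(-\frac{\mathcal H}6+\frac{3\varepsilon t}2\log\frac{en_0}{\varepsilon t}\Big).$$

Finally, $\mathcal H\ge ct\log(en_0/t)$. For $t\le n_0/6$ this is immediate. For larger $t$, the point $(t_+/n_+,t_-/n_-)$ stays away from the corners of the unit square: the bounds on $t$ exclude two corners, and the proteins carrying both signs exclude the other two. For small $\varepsilon$, the sum over $(t_+,t_-)$ tends to zero. ∎

We work on this event from now on. With $Q=(I+P)/2$,
$$g(x,w)=\tfrac12\sum_{t\ge0}\big(Q^t(x,w)/\pi(w)-1\big),\tag{2}$$
and the $t$-th term has absolute value at most $N\rho^t$ for a constant $\rho<1$. Splitting the sum at a multiple of $\log n$ gives a number $\Lambda=C\log n$ such that
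$$\|g_x\|\le\Lambda,\qquad |m_x|\le\Lambda,\qquad g\ge-\Lambda.\tag{3}$$

If the entries of a vector $\alpha$ sum to zero, its *voltage* $U=N^{-1}\sum_x\alpha_xg_x$ solves $\mathcal LU=\alpha$, where $\mathcal L$ is the combinatorial Laplacian. By (2),
$$U(w)=\tfrac12\sum_{t\ge0}\sum_x\alpha_x\frac{Q^t(x,w)}{d_w},\qquad |t\text{-th term}|\le|\alpha|_1\rho^t.\tag{4}$$
So $U$ decays exponentially away from the support of $\alpha$. For $\alpha$ supported near the roots, $U$ converges locally to $\sum_x\alpha_x\Gamma(x,\cdot)/d_\cdot$.

**Lemma 3.** For every $x$ and $M\ge2$,
$$\pi\big(\min(g_x^+,M)\big)\le C\log M.\tag{5}$$
If $x$ is within bounded distance of a random root, then
$$\|g_x-g_x^++T\|=o_P(\log n),\qquad \|g_x^+\|=T+o_P(\log n).$$

*Proof.* Lemma 1 gives $\pi(\min(|g_x-m_x|,M))\le C\log M$. It also gives $m_x\le\tau$, because $\pi(g_x)=0$. This proves (5). Since $g_x^-$ and $m_x^-$ lie in $[0,\Lambda]$, it also proves $\|g_x^-+m_x\|=O(\log\log n)$.

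Next,
$$|m_x-m_w|\le\min(|g(x,w)-m_x|,2\Lambda)+\min(|g(x,w)-m_w|,2\Lambda).$$
Averaging over $x$ and $w$ gives $\pi(|m+T|)=O(\log\log n)$. So the first estimate holds outside a set of $\pi$-measure $o(1)$. W.h.p. that set misses the ball around a root. Indeed, a stationary walk w.h.p. avoids it for a bounded number of steps, and the degrees in the ball are tight. The second estimate follows by integrating the first. ∎

Write $\alpha\nu=\sum_x\alpha_x\nu_x$, and let $|\alpha\nu|$ be the total mass of its absolute value. Measures belonging to different roots have disjoint supports.

**Lemma 4.** Let $\alpha$ have finitely many fixed nonzero entries, placed within bounded distance of finitely many independent roots. Then
$$\Big\|\sum_x\alpha_xg_x^+\Big\|=T\,|\alpha\nu|+o_P(\log n).$$

*Proof.* Explore $R$ generations of complexes around the roots, with $R$ large enough that the explored set $B$ contains the support of $\alpha$. Let $l_jx_j$, for $j\in\partial$, be the matching edges leaving $B$, with $l_j\in B$. The number $|\partial|$ is tight. Let $\alpha\nu(j)$ be the signed mass of the ends beyond edge $j$. Every walk to those ends passes through $x_j$, so $\alpha\nu$ has constant sign there. Hence $|\alpha\nu|=\sum_j|\alpha\nu(j)|$.

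*Upper bound.* Start walks with signed weights $\alpha$, stop them on leaving a larger explored set $B'$, and let $\alpha'$ be the signed exit distribution. The difference $\sum\alpha_xg_x-\sum\alpha'_xg_x$ is the signed occupation density minus its mean, so its norm is $O_P(1)$. The vectors $\alpha$ and $\alpha'$ have the same sum. Lemma 3 therefore gives
$$\Big\|\sum\alpha_xg_x^+\Big\|=\Big\|\sum\alpha'_xg_x^+\Big\|+o_P(\log n)\le T|\alpha'|_1+o_P(\log n).$$
The vector $\alpha'$ also has constant sign beyond each edge $j$. Thus $|\alpha'|_1\to|\alpha\nu|$ as $B'$ grows.

*Lower bound.* We resample the boundary of $B$ by switchings, a device used for resolvents in [17]. For each $j$, independently choose a uniform unexplored half-edge that has the sign of the $j$-th boundary half-edge and is distinct from it. Let $a_j$ be its vertex and $a_jb_j$ its edge. Successively replace $l_jx_j,\ a_jb_j$ by $l_ja_j,\ x_jb_j$, and call the result $G'$.

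Each step comes from an involution on pairs consisting of a matching and a chosen half-edge. So $G'$ has the same law as $G$, given the exploration. W.h.p. the edges $a_jb_j$ are distinct edges of $G$ that are far from $B$ and from each other, and they lie on no short cycle. In $G'$, the edges $x_jb_j$ are then at diverging distances from $B$ and from each other. Unprimed quantities below refer to $G$.

**Claim 1.** Fix $\sigma>0$ and put $k=\lceil2/\sigma\rceil$. Let $\alpha$ have sum zero and bounded norm, with support in $B\cup\{v\}$, where $v\notin B$ and $\alpha_v\le0$. Let $U$ be its voltage in $G'$, and put
$$A_j=U(l_j)-U(b_j),\qquad A'_j=U(x_j)-U(a_j).$$
W.h.p., simultaneously for all $v$, there are fewer than $k$ *bad* indices (none if $\alpha_v=0$) such that every set $J$ of other indices satisfies
$$\tfrac12\Big\|\sum_x\alpha_xg'_x\Big\|\ge\sum_{j\in J}\Big[T(A_j+A_j')-C\sigma(|A_j|+|A_j'|)\log n\Big]-o_P(\log n).\tag{6}$$
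Here $C$ is independent of $R$ and $\sigma$, and the error is uniform in $v$.

We first deduce the lemma. Suppose that $\alpha$ has sum zero and is supported in $B$. By (4), $U(x_j)$ and $U(b_j)$ tend to zero. Hence $A_j+A_j'$ tends to the current across $l_ja_j$ in the limit network of $G'$. That current is the expected net number of crossings, which is $\alpha\nu(j)$. Take $J=\{j:\alpha\nu(j)>0\}$ and let $\sigma\to0$. We obtain
$$\Big\|\sum\alpha_xg_x'\Big\|\ge T|\alpha\nu|-o_P(\log n).$$

Apply this and the upper bound to the difference of two roots. They give $T\le T'+o_P(\log n)$. The variables $T/\log n$ and $T'/\log n$ have the same law and are w.h.p. bounded, so their difference tends to zero in probability. With Lemma 3, this proves the lemma for vectors of sum zero in $G'$, and therefore in $G$. For general $\alpha$, add an independent root with coefficient $-\sum_x\alpha_x$ and use the triangle inequality.

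*Proof of Claim 1.* Let $U^\circ$ equal $U$ outside $B$ and zero on $B$. Comparing the two Laplacians gives
$$\beta:=\mathcal L_GU^\circ=\alpha_v\mathbf 1_v+\sum_j\big[A_j\mathbf 1_{a_j}+A_j'\mathbf 1_{b_j}+U(b_j)\mathbf 1_{x_j}-U(x_j)\mathbf 1_{l_j}\big].$$
All coefficients are bounded, by (4). The function $V=\sum_y\beta_yg_y=N(U^\circ-\pi(U^\circ))$ has norm at most $\|\sum\alpha_xg'_x\|+O_P(1)$. Since $\pi(V)=0$, every set $S$ satisfies $\|V\|/2\ge\pi(V\mathbf 1_S)$. We now choose $S$.

Put $M=n^\sigma$ and
$$S_j=\{\max(g_{a_j},g_{b_j})>M^2\},\qquad S^v=\{g_v>M\},\qquad S=\bigcup_{j\in J}S_j\setminus S^v,$$
taking $S^v$ empty if $\alpha_v=0$. By (3), $\pi(S_j)\le2\Lambda/M^2$ and $\pi(S^v)\le\Lambda/M$.

Call $j$ bad if $\pi((|g_{a_j}|+|g_{b_j}|)\mathbf 1_{S^v})>1$. Given $G$ and $B$, the chosen edges of $G$ are independent, and each endpoint has law at most $C\pi$. By symmetry of $g$, an index is bad with probability at most $C\Lambda^2/M$. The probability that some $v$ has $k$ bad indices is thus at most $n(C|\partial|\Lambda^2/M)^k$, which tends to zero.

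There are three kinds of terms in $\pi(V\mathbf 1_S)$.

1. The term $\alpha_v\pi(g_v\mathbf 1_S)$ is at least $-|\alpha_v|M\pi(S)=-o_P(1)$.
2. Let $y$ be some $x_i$ or $l_i$, or one of $a_i,b_i$ with $i\ne j$. Conditioning on $G$ and $y$ gives $\mathbb E\,\pi(|g_y|\mathbf 1_{S_j})\le C\Lambda^2/M^2$. So the terms at $x_i,l_i$, and those at $a_i,b_i$ with $i\notin J$, are $o_P(1)$.
3. Let $y\in\{a_j,b_j\}$ with $j\in J$. Then $\pi(g_y^-\mathbf 1_S)\le\Lambda\pi(S)=o_P(1)$. By (5), $\pi(g_y^+\mathbf 1_{S^c})\le\pi(\min(g_y^+,M^2))+1\le C\sigma\log n$. Lemma 3 now gives $|\pi(g_y\mathbf 1_S)-T|\le C\sigma\log n+o_P(\log n)$.

None of these error bounds depends on $v$. Adding them proves (6), and with it the lemma. ∎

The value of $T$ now follows from a single application of (1).

**Lemma 5.** $T/\log n\to1/h$ in probability.

*Proof.* Put $\varphi_x=g_x+2\Lambda\ge\Lambda$ and
$$D(x,y)=\pi\big((\varphi_x-\varphi_y)\log(\varphi_x/\varphi_y)\big).$$
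Apply (1) to $g_w$ and $\log\varphi_w$, and average over $w$. For a uniform edge $xy$, this gives
$$\tfrac12\mathbb E[D(x,y)\mid G]=\sum_w\pi(w)\big(\log\varphi_w(w)-\pi(\log\varphi_w)\big)=(1+o_P(1))\log n.\tag{7}$$
For the last step, note that $(1-\pi(w))/2\le\pi(w)g(w,w)\le\tau$, that $\pi(\log d)=O_P(1)$, and that $\log\Lambda\le\pi(\log\varphi_w)\le\log2\Lambda$.

We evaluate the left side locally. For fixed $t\ge1$, Lemma 3 gives, up to $o_P(\log n)$ in norm,
$$\varphi_x-t\varphi_y=g_x^+-tg_y^+-(t-1)(2\Lambda-T).$$
By (5), dropping the constant changes the integral of the positive part by $o(\log n)$. Lemma 4 and the identity $\pi(f^+)=(\|f\|+\pi(f))/2$ then give
$$\pi\big((\varphi_x-t\varphi_y)^+\big)=T\,|(\nu_x-t\nu_y)^+|+o_P(\log n).$$
For positive $a,b$ we have
$$(a-b)\log\frac ab=\int_1^\infty\big[(a-tb)^++(b-ta)^+\big](t^{-1}+t^{-2})\,dt.$$
Moreover $\varphi_x\ge\sum_zP(x,z)\varphi_z-1\ge\varphi_y/d_x$. So only $t\le\max(d_x,d_y)$ contributes, and $D(x,y)\le2\Lambda\log\max(d_x,d_y)$. The logarithm is uniformly integrable by our moment assumption. Consequently
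$$\frac{D(x,y)}{\log n}-\frac T{\log n}\int\log\frac{d\nu_x}{d\nu_y}(d\nu_x-d\nu_y)\to0\quad\text{in }L^1.$$
Given $G$, the mean of the integral tends to $2h$, because two independent edges have asymptotically independent neighborhoods. Comparing with (7) finishes the proof. ∎

*Proof of Theorem 2.* Lemmas 3–5 give (b), since the ball has tight size. Applied to two roots, together with $\mathrm{DSD}\le2\Lambda$, they give (a).

For (c), apply Claim 1 to $\alpha=\mathbf 1_u-\mathbf 1_v$, where $v$ is more than $r$ steps from $u$ in $G'$. The vertex $v$ can be close to at most one edge $x_jb_j$. For all other $j$, the values $U(x_j),U(b_j)$ are $o_P(1)$, uniformly in $v$.

By (4), $U(l_j)$ and $U(a_j)$ are within $C_R\rho^r+o_P(1)$ of the values of $U_\infty=\Gamma(u,\cdot)/d_\cdot$. These values satisfy
$$U_\infty(l_j)-U_\infty(a_j)=\nu_u(j)\le2^{-R},\qquad U_\infty(a_j)=F(a_j,l_j)U_\infty(l_j)\le\tfrac12U_\infty(l_j).$$
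Hence $U_\infty(l_j)+U_\infty(a_j)\le3\nu_u(j)$. Let $J$ omit only the bad indices and the one close to $v$. For small $\sigma$, (6) gives, simultaneously for all such $v$,
$$\frac{\mathrm{DSD}_{G'}(u,v)}{2\log n}\ge\Big(\frac1h-3C\sigma\Big)\big(1-k2^{-R}\big)-C_R|\partial|\rho^r-o_P(1).$$
Choose $\sigma$ small, then $R$ large, then $r$ large. Since $G'$ has the law of $G$, this proves (c). ∎

## Results

### The Voting Threshold

From now on there are no complexes, so the limit network is a tree rooted at $u$. We make two further assumptions.

- Hubs are uninformative: $s_k=0$ for $k>K$, where $K$ is fixed and degrees at most $K$ have positive probability.
- Either $q$ has finite variance, and we put $\kappa=1$, or $q_k\asymp k^{-\gamma}$ for large $k$ with $2<\gamma\le3$, and we put $\kappa=\gamma-2$.

A *cluster* is a component of the edges whose two half-edges are both specific. For a nonroot vertex $z$, let $Y_z(\eta)$ count the vertices $v$ of its cluster, at or below $z$, with $F(v,z)\ge\eta$. This count depends only on the subtree at $z$, and it is zero for $\eta>1$. Put $\mu(\eta)=\mathbb EY_z(\eta)$. The *signal exponent* is
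$$\theta=\lim_{\eta\to0}\frac{\log\mu(\eta)}{\log(1/\eta)}.$$
Lemma 7 shows that the limit exists and that $0\le\theta<1$.

**Theorem 3.** Under these assumptions:

(a) DSD voting succeeds if $\theta>1/(2\kappa)$ and fails if $\theta<1/(2\kappa)$.

(b) Shortest-path voting fails if $(\mathbb E[\xi s_{\xi+1}^2])^2<\mathbb E\xi$. In particular, it fails whenever $q$ has infinite variance.

(c) Green's function voting succeeds if $\theta>1/2$.

For a $d$-regular network, $\theta>1/2$ means $(d-1)s_d^4>1$. This is the Kesten–Stigum threshold for reconstruction on the tree [10]. In general, Lemma 7 gives the sufficient condition
$$\mathbb E\big[\xi\,s_{\xi+1}^2\,(\xi+1)^{-\zeta}\big]>1\ \Longrightarrow\ \theta>\zeta\qquad(\zeta>0),\tag{8}$$
which depends on hubs only through their total share of the half-edges.

**Corollary.** For every $\gamma\in(5/2,3]$, there are networks in this class for which DSD voting succeeds and shortest-path voting fails. For $\gamma\in(2,5/2]$ both always fail, although Green's function voting can succeed.

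*Proof.* If $\gamma\le5/2$, then $\theta<1\le1/(2\kappa)$. For the examples, give half of all half-edges to proteins of one degree $k$, with $s_k=1/2$. By (8), $\theta$ approaches 1 as $k$ grows. ∎

### Estimates on the Tree

The function $F$ is multiplicative along paths, and $1/d_x\le F(x,y)\le1/2$ for neighbors. The value $F(x,z)$ does not depend on $d_z$ or on the part of the tree beyond $z$. We use these facts repeatedly.

**Lemma 6.** In any locally finite tree of minimum degree at least three:

(i) $F(x,z)\le d_zF(z,x)$.

(ii) At most $4/\eta$ vertices $z$ have $F(x,z)\ge\eta$. Hence $\sum_zF(x,z)^b\le C_b$ for $b>1$.

(iii) If $x'$ is the neighbor of $x$ toward $z$, then $F(z,x)\le F(x',z)$.

(iv) Let $\Phi(u,v)$ be the maximum of $\min(F(u,x),F(v,x))$ over $x$ on the path from $u$ to $v$. Then
$$\Phi(u,v)/5\le1-d_{\rm TV}(\nu_u,\nu_v)\le4\Phi(u,v).$$

*Proof.* Part (i) follows from $d_x\Gamma(x,z)=d_z\Gamma(z,x)$ and $1\le\Gamma(z,z)\le2$.

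A walk that reaches $z$ stays at or beyond $z$ with probability at least $1/2$. So $\sum F(x,z)\le2$ over any antichain of the tree rooted at $x$. Each set $\{z:2^i\eta\le F(x,z)<2^{i+1}\eta\}$ is an antichain, which proves (ii).

Let $\Gamma^x$ be the Green's function of the walk killed at $x$. Then $F(z,x)=\Gamma^x(z,x')/d_{x'}=\Gamma^x(x',z)/d_z\le F(x',z)$, which is (iii).

For (iv), let $\Omega_x$ be the set of ends that leave the path at $x$. Then
$$1-d_{\rm TV}(\nu_u,\nu_v)=\sum_x\min(F(u,x),F(v,x))\,\nu_x(\Omega_x).$$
The measure $\nu_x$ gives the branch through a neighbor $z$ a mass proportional to $1-F(z,x)\in[1/2,1]$. So $\nu_x(\Omega_x)\ge1/5$. Along the path, the minima first at least double at each step and then at least halve at each step, so their sum is at most $4\Phi$. ∎

**Lemma 7.** The exponent $\theta$ exists, lies in $[0,1)$, and satisfies (8). For every $\varepsilon>0$ and all $\eta>0$,
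$$\mathbb EY_z(\eta)^2\le C_\varepsilon\eta^{-2\theta-2\varepsilon}.\tag{9}$$
If $1/2<\zeta<\theta$, there are arbitrarily small $\eta$ such that, for each fixed $c>0$ and all $\eta'\ge c\eta$,
$$\mathbb EY_z(\eta')^2\le C(\eta/\eta')^{2\zeta}\mu(\eta)^2,\tag{10}$$
with $C$ independent of $\eta$ and $\eta'$.

*Proof.* In a cluster with more than one vertex, all degrees are at most $K$. So $F(x,z)$ and $F(z,x)$ agree within a factor $K$ there. Passing from a vertex to its parent at least doubles $F(\cdot,z)$. This gives the doubling bound $\mu(\eta/2)\le(K+1)\mu(\eta)$ for $\eta\le1$.

Let $\eta,\eta'\le1$. A vertex counted by $Y_z(\eta\eta')$ but not by $Y_z(\eta)$ is counted by some $Y_{x'}(\eta')$, where the parent $x$ of $x'$ lies in the cluster and has $F(z,x)\ge\eta/K$. This condition is independent of the subtree at $x'$. With doubling, we obtain $\mu(\eta\eta')\le C\mu(\eta)\mu(\eta')$, so $\theta$ exists by Fekete's lemma.

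A cluster vertex $x$ that is $r$ levels below $z$ has $F(z,x)\ge K^{-r}$. Given the tree, such a vertex is in the cluster with probability at most $(\max_k s_k)^{2r}$. The antichain bound then gives $\mathbb E\sum_xF(z,x)^{1-\varepsilon}<\infty$ over the cluster, for small $\varepsilon$. Hence $\theta<1$.

For (8), bound $F(x,z)$ below by the product of reciprocal degrees along the path. This shows that $\mathbb E\sum_xF(x,z)^{\zeta'}=\infty$ for some $\zeta'>\zeta$, so $\theta\ge\zeta'$.

For second moments, group pairs of counted vertices by their last common ancestor $x$. The subtrees at the children of $x$ are independent of each other and of $F(z,x)$. Therefore
$$\mathbb EY_z(\eta')^2\le C\,\mathbb E\sum_x\mu\Big(\frac{\eta'}{KF(z,x)}\Big)^2,\tag{11}$$
where $x$ ranges over the cluster at or below $z$. Insert $\mu(t)\le C_\varepsilon t^{-\theta-\varepsilon}$. The remaining sum has finite mean because $2\theta+2\varepsilon>\theta$, and (9) follows.

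Finally, $\eta^\zeta\mu(\eta)\to\infty$ as $\eta\to0$. So there are arbitrarily small $\eta$ with $\mu(t)\le2(\eta/t)^\zeta\mu(\eta)$ for all $t\ge\eta$. Doubling extends this to $t\ge c\eta/K$ at the cost of a constant. Now (11) and Lemma 6(ii) give (10). ∎

We use the cluster representation of the broadcast process [10]. Given the tree and its clusters, the clusters have independent uniform functions. The vote is therefore $y_uX+Z$, where $X$ counts the annotated voters in the root cluster and $Z$ is a sum of cluster counts with independent signs. By symmetry of $Z$,
$$\tfrac12\mathbb P(|Z|<X)\le\text{accuracy}-\tfrac12\le\tfrac12\mathbb P(|Z|\le X,\ X>0).\tag{12}$$

**Lemma 8.** Consider a sequence of voter sets determined by the tree. Suppose that w.h.p. the root cluster has at most $A$ voters, and at least $M$ other clusters have at least $\omega\ge1$ voters each. If $M\to\infty$ and $A=o(\omega\sqrt M)$, then the accuracy tends to $1/2$ along every sequence of annotation rates.

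*Proof.* We use the Littlewood–Offord inequality of Erdős [18]: if $m$ terms of a randomly signed sum $Z$ have size at least $a$, then $\mathbb P(|Z|\le t)\le C(1+t/a)/\sqrt m$. Note that $X=O_P(pA)$. Passing to subsequences leaves three cases.

If $p\omega\ge1$, then w.h.p. $cM$ clusters have at least $p\omega/2$ annotated voters each, and the inequality applies. If $pA\to0$, then w.h.p. $X=0$. If $p\omega<1$ and $pA\ge c$, then $pA=o(\sqrt{p\omega M})$. In this case $cp\omega M$ clusters w.h.p. contain an annotated voter, and the inequality applies with $a=1$. In each case the upper bound in (12) tends to zero. ∎

### Proof of the Threshold

By Theorem 2, the DSD voters coincide, with probability tending to one, with the finite set
$$\{v\ne u:1-d_{\rm TV}(\nu_u,\nu_v)>\delta\}$$
in the limit tree. By Lemma 6(iv), $\Phi(u,v)\ge6\delta$ is sufficient for voting, and $\Phi(u,v)\ge\delta/4$ is necessary. From here on, w.h.p. refers to $\delta\to0$, and $\varepsilon>0$ is small.

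Call $x$ *inner* if $F(u,x)\ge\delta/4$. A voter $v$ has $F(v,x)\ge\delta/4$, where $x$ is the last inner vertex on the path from $u$ to $v$. If the top vertex $z$ of its cluster is inner, then $x$ lies in that cluster, and Lemma 6(i) gives
$$F(v,z)\ge\frac{\delta^2}{16K\,F(u,z)}.\tag{13}$$
Otherwise, let $x'$ be the child of $x$ toward $z$. Lemma 6(iii) gives
$$F(v,z)\ge\frac{\delta}{4F(x',z)}.\tag{14}$$

There are at most $16/\delta$ inner vertices, and whether $x$ is inner is independent of $d_x$. Since $\mathbb P(\xi>t)\le Ct^{-\kappa}$, the choice $\Delta=\delta^{-1/\kappa-\varepsilon}$ gives
$$\mathbb E\sum_{x\text{ inner}}\min(d_x,\Delta)\le C\delta^{-1}\Delta^{1-\kappa}\log\Delta=o(\Delta).\tag{15}$$
So w.h.p. the inner vertices have total degree at most $\Delta$. By Lemma 6(ii) and (iii), there are then at most $C\Delta/\delta$ voters.

**Success of DSD voting.** Suppose $\theta>1/(2\kappa)$, and fix $\zeta\in(1/2,\theta)$. Choose $k_0$ with $q_{k_0}s_{k_0}>0$. Condition on the event $\mathcal A$ that all vertices at depth less than $\ell$ have degree $k_0$ and only specific half-edges. Let $z_1,\dots,z_L$ be the vertices at depth $\ell$. Their subtrees are independent, and
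$$1/L\le F(u,z_i)\le2/L.$$
The lower bound holds because the first visit to depth $\ell$ is uniform. For the upper bound, $F(u,z_i)$ is largest when all the subtrees are binary, and then symmetry and the antichain bound apply.

Take a small $\eta$ as in (10), and an admissible $\delta$ with $\eta/(72K^3L)\le\delta^2\le\eta/(36K^3L)$. The constants below do not depend on $L$ or $p$.

Every $v\neq u$ in the root cluster with $F(v,u)\ge36K^2\delta^2$ is a voter. To see this, let $x$ be the last vertex toward $v$ with $F(u,x)\ge6\delta$. Either $x=v$, or $F(x,u)<6K^2\delta$ and hence $F(v,x)\ge6\delta$.

Thus, if the upper half-edge of $z_i$ is specific, all vertices counted by $Y_{z_i}(\eta)$ are voters in the root cluster. By (10) and the Paley–Zygmund inequality, $Y_{z_i}(\eta)\ge\mu(\eta)/2$ with probability at least $c$. This event forces $z_i$ to have positive specificity, so its upper half-edge is then specific with probability at least $c$. For large $L$, the root cluster therefore has at least $cL\mu(\eta)$ voters with probability at least $0.9$.

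Every other cluster has its top $z$ at or below some $z_i$. Let $N_z$ be its number of voters. Since $F(u,z)$ is independent of the subtree at $z$, equations (10) and (13) give
$$\mathbb E\sum_{z\text{ inner}}N_z^2\le C\mu(\eta)^2\,\mathbb E\sum_i\sum_zF(z_i,z)^{2\zeta}\le CL\mu(\eta)^2.$$

For the remaining clusters, use (14), (9) and Lemma 6(ii) below each child $x'$ of an inner vertex of degree at most $\Delta$. By (15), their total $\sum N_z^2$ has mean $o(\Delta\delta^{-2\theta-2\varepsilon})$, and w.h.p. no inner vertex has larger degree. For fixed $L$ we have $\mu(\eta)^2=\delta^{-4\theta+o(1)}$. Since $2\theta>1/\kappa\ge1$, both this total and the number of voters are w.h.p. $o(\mu(\eta)^2)$.

Given the tree and the clusters, $Z$ has variance at most $\sum_z(p^2N_z^2+pN_z)$. For each $p$, take $\eta$ small enough. With probability at least $1/2$ given $\mathcal A$, we then have
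$$X\ge cpL\mu(\eta),\qquad |Z|\le Cp\sqrt L\,\mu(\eta).$$
Fix $L$ so large that the first bound exceeds the second. By (12), the accuracy is at least $1/2+\mathbb P(\mathcal A)/4$, and this does not depend on $p$.

**Failure of DSD voting.** Suppose $\theta<1/(2\kappa)$. By (13), the root cluster w.h.p. has at most $A=\delta^{-2\theta-\varepsilon}$ voters. We find many other large clusters.

For $x$ at depth $r$, let $F^\circ(x)$ be the probability that the walk from $u$ first reaches depth $r$ at $x$. It is determined by the degrees above that depth. We claim that
$$F^\circ(x)\le F(u,x)\le C_0F^\circ(x).$$
Along the path $u=x_0,\dots,x_r=x$,
$$\frac1{F(x_i,x_{i+1})}=1+\sum_{z\sim x_i,\ z\ne x_{i+1}}(1-F(z,x_i)).$$
Stopping the walk at depth $r$ lowers each $F(z,x_i)$ by at most $2^{i-r}$. It therefore raises the right side by a factor of at most $1+2^{1+i-r}$. The product of these factors is bounded, which proves the claim.

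On each ray from $u$, take the last $x$ with $F(u,x)\ge6C_0\delta$. It has depth at most $\log_2(1/\delta)$, and $F(u,x)<6C_0\delta d_x$. By the antichain bound, the rays for which $d_x>\delta^{-\varepsilon}$ have expected harmonic measure at most $C\delta^{\kappa\varepsilon}\log(1/\delta)$. So w.h.p. there are at least $c\delta^{-1+\varepsilon}$ such last vertices. Some level then contains $\delta^{-1+2\varepsilon}$ vertices with $F^\circ\ge6\delta$.

The first such level is a stopping time, so the subtrees at these vertices are independent with their original law. W.h.p. the vertices have at least $\delta^{-(1-3\varepsilon)/\kappa}$ children in total. For $\kappa=1$ this is immediate, and for $\kappa<1$ the largest degree suffices.

By (9) and the Paley–Zygmund inequality, each child $z$ independently has the following three properties with probability at least $\delta^{3\varepsilon}$:

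- its degree is at most $K$;
- its upper half-edge is not specific;
- $Y_z(6K\delta)\ge\omega:=\max(1,\delta^{-\theta+\varepsilon})$.

The vertices counted here have $\Phi\ge6\delta$, so they vote. We obtain w.h.p. $M=\delta^{-1/\kappa+O(\varepsilon)}$ nonroot clusters with at least $\omega$ voters each. Since
$$\frac A{\omega\sqrt M}\le\delta^{\,1/(2\kappa)-\theta-O(\varepsilon)}\to0,$$
Lemma 8 shows that the accuracy tends to $1/2$ as $\delta\to0$, uniformly in $p$. If instead $\delta$ stays bounded below while $p\to0$, the probability that any voter is annotated tends to zero. This proves (a).

**Shortest-path voting.** Put $a=\max(1,\mathbb E[\xi s^2_{\xi+1}])$ and choose $b$ with $a^2<b<\mathbb E\xi$. The expected number of voters in the root cluster is at most $Cra^r$. With probability tending to one as $r\to\infty$, level $r$ has at least $b^r$ vertices. A fixed fraction of these are tops of distinct clusters. Lemma 8 applies with $\omega=1$, and bounded $r$ is handled as above. This proves (b).

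**Green's function voting.** By (2), the voters converge to $\{v\ne u:\Gamma(u,v)/d_v>\delta\}$. On $\mathcal A$ we have $\Gamma(u,v)/d_v=\Gamma(v,u)/d_u\asymp F(v,u)$. Repeat the success argument with $\delta$ a small constant multiple of $\eta/L$. The lower bound on the root cluster is unchanged.

By Lemma 6(i), every voter in a cluster with top $z$ satisfies $F(v,z)\ge c\eta/(LF(u,z))$. So the bound $CL\mu(\eta)^2$ now covers all nonroot clusters. There are $O(L/\eta)$ voters, which is $o(\mu(\eta)^2)$ when $\theta>1/2$. The same conclusion follows, which proves (c) and completes the proof of Theorem 3. ∎

## Discussion

These results support the proposal of Cao et al. and qualify both beliefs behind it. DSD is computed from the whole network, but in our model its leading term near a typical protein depends only on the local limit. Almost all pairs are asymptotically tied, and to leading order the useful information lies in the lower tail.

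DSD does protect a vote from hubs. With finite degree variance, condition (8) guarantees success however large the hubs are, whereas large enough hubs defeat shortest-path voting. Lemma 6(iv) shows where the protection ends. Two proteins are close when both are likely to reach a common vertex, whatever the degree of that vertex. With heavy tails, the largest hubs within reach bring in enough unrelated voters to raise the threshold from $1/2$ to $1/(2(\gamma-2))$. Thresholding the Green's function, which is computed on the way to DSD, avoids this loss.

Several restrictions remain. Theorems 2 and 3 assume minimum degree three. Theorem 3 treats two functions, no complexes and completely uninformative hubs. It concerns voting within a DSD radius, not among a fixed number of nearest neighbors, and it leaves the case $\theta=1/(2\kappa)$ open. Success means a fixed advantage over chance, not optimal accuracy. We have not tested these predictions on measured interaction networks.
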